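# Non-Symmetric Distance Semantics for Belief Revision in Countable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehmann, Magidor and Schlechta characterized, for finite languages, the revisions defined by a not necessarily symmetric pseudo-distance between models. They asked for an infinite version with universal conditions. We give one for countable propositional languages, when arbitrary consistent theories are revised by consistent formulas. It adds two infinitary universal postulates to the basic ones. The distance must attain the relevant minima, but need be neither well-founded nor definability preserving. The same algebraic theorem covers any countable set of input theories, for definability preserving distances, and operations on the non-empty subsets of a countable set. Each countability assumption is needed for these conditions. If all consistent theories of an infinite language are inputs, no conditions whose violations are witnessed by countably many inputs give a characterization. For the countably infinite language, no sentence of second-order arithmetic then gives one provably in ZFC, if ZFC is consistent.

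## 1 Introduction

### 1.1 Overview and related work

A distance between models defines a revision: to revise $T$ by $\alpha$, keep the models of $\alpha$ nearest to the models of $T$. Lehmann, Magidor and Schlechta [LMS01] proved two representation theorems for this semantics. One treats symmetric, definability preserving distances in any language. The other drops symmetry, but requires a finite language. They left open the infinite non-symmetric case with universal conditions.

The difficulty lies in the left argument. Write $A\mid B$ for the set of elements of $B$ nearest to $A$. If the distance is symmetric, then $\{b\}\mid A$ names the points of $A$ from which $b$ is nearest. Without symmetry, nothing names these points. The operation reveals only some comparisons between distances, and the others must be chosen so that all the required minima exist.

We show that this can be done under countability assumptions. Our main result, Proposition 2.2, gives a characterization in each of the following settings.

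1. The language is countable, and theories are revised by formulas, as in [AGM85]. No definability assumption is made (Proposition 3.1).
2. The language is countable, theories are revised by members of a countable set of theories, and the distance preserves definability (Proposition 3.2).
3. The operation acts on all non-empty subsets of a countable set (Corollary 2.3).

The last two include the finite settings of [LMS01, Propositions 3.2 and 2.5]. The new conditions are universal but infinitary. One concerns arbitrary unions on the left. The other forbids loops in a relation whose definition has one rule with countably many premises.

The conditions cease to be sufficient for uncountable sets (Corollary 2.9) and uncountable languages (Proposition 3.5). In [LMS01] every consistent theory may be an input, and in that format the obstacle is more serious. For an infinite language, no conditions suffice whose violations are witnessed by countably many inputs, however many left arguments they use (Proposition 3.3). Existential quantifiers over theories and models do not help either, because forcing can change representability without adding a theory or a model (Proposition 3.4).

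#### 1.1.1 Related work

The closest earlier results are Propositions 2.5 and 3.2 of [LMS01]. From there we take the plan of extending a revealed relation on pairs of sets to a total preorder, rule (3) of Definition 2.2, and the reduction to two-element left arguments. Our union condition is the infinitary form of their condition $(\mid A1)$ together with their Lemma 2.6. Rules (1) and (2) follow Richter's treatment of revealed preference [Ric66].

The authors of [LMS01] report, as a personal communication, a result of Areces and Becher for the infinite non-symmetric case, with partly existential conditions on single models. We have not seen its statement and make no comparison with it.

Schlechta [Sch04] and Ben-Naim [Ben06] showed that distance operators have no characterization by finitely many finite universal conditions. Their results allow schemes of unbounded length, such as the loop condition of [LMS01], which Proposition 3.3 excludes. Their examples hide comparisons behind small cross distances, and we use the same device. Revision without definability preservation is also studied in [Sch04].

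#### 1.1.2 Structure of this paper

Section 1.2 fixes the semantics. Section 2 is algebraic: it contains an extension lemma, the representation theorem, and a construction that yields all our counterexamples. Section 3 transfers these results to logic. We work in ZFC, and "countable" includes "finite".

### 1.2 Revision based on pseudo-distances

**Notation 1.1.** The logic is classical propositional logic. The size of a language is the number of its variables. A theory is a set of formulas. We write $Cn$ for deductive closure, $M(T)$ for the set of models of $T$, and $Th(X)$ for the set of formulas true throughout $X$. We put $T\vee T'=\{\phi\vee\phi':\phi\in T,\ \phi'\in T'\}$. Braces around singletons are often omitted.

**Definition 1.1** ([LMS01]). A *pseudo-distance* on $U$ is a map $d$ from $U\times U$ to a totally ordered set. It *respects identity* if this set has a least element $0$, and $d(a,b)=0$ exactly when $a=b$. Put
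$$A\mid_d B=\{b\in B:\ \exists a\in A\ \forall a'\in A\ \forall b'\in B\ \ d(a,b)\le d(a',b')\}.$$
This set is non-empty exactly when $d$ has a minimum on $A\times B$. We denote that minimum by $d(A,B)$.

**Definition 1.2.** Let $\mathcal I$ be a non-empty set of consistent theories, the *inputs*. A *revision* assigns a theory $T*S$ to each consistent theory $T$ and each $S\in\mathcal I$. A pseudo-distance $d$ on the models *represents* $*$ if, for all such $T$ and $S$,
$$M(T)\mid_d M(S)\ne\emptyset\qquad\text{and}\qquad T*S=Th(M(T)\mid_d M(S)).$$
It is *definability preserving* if each of these sets $M(T)\mid_d M(S)$ is the set of models of a theory.

## 2 The algebraic representation results

### 2.1 Introduction

We need a version of Szpilrajn's extension theorem [Szp30] that provides minima on closed sets.

**Definition 2.1.** An *order pair* on $X$ consists of a preorder $\unlhd$ and a relation ${\lhd}\subseteq{\unlhd}$ such that each of $x\unlhd y\lhd z$ and $x\lhd y\unlhd z$ implies $x\lhd z$.

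**Lemma 2.1.** Let $(\unlhd,\lhd)$ be an order pair on $X$ with $\lhd$ irreflexive. Let $(Y_j)$ be a countable family of subsets of $X$, each carrying a separable metrizable topology. Assume:

(D) If $y,z_0,z_1,\ldots\in Y_j$, if $z_{k+1}\lhd z_k$ for all $k$, and if $(z_k)$ has no cluster point in $Y_j$ other than possibly $y$, then $y\lhd z_0$.

Then there is a total preorder $\preceq$ on $X$, with strict part $\prec$, such that ${\unlhd}\subseteq{\preceq}$, ${\lhd}\subseteq{\prec}$, and every non-empty closed subset of every $Y_j$ has a $\preceq$-least element.

**Proof.** Embed each $Y_j$ in a compact metric space $K_j$, for instance the Hilbert cube, and fix a countable base of $K_j$. The *tests* are $X$ and the sets $V\cap Y_j$ with $V$ in that base. List them as $Q_0,Q_1,\ldots$, each infinitely often. For limit ordinals $\lambda$, put $Q_{\lambda+n}=Q_n$. Call a set *flat* if it contains no $x,y$ with $x\lhd y$.

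*Splitting a set.* Given $L\subseteq X$ and a test $Q$, remove pieces from $L$ by transfinite recursion until nothing remains. If the remainder is $E\ne\emptyset$, the next piece is given by the first applicable clause.

- If some $x\in E$ has no $\lhd$-predecessor in $E$, take $\{y\in E:y\unlhd x\}$. This piece is flat, since $y\lhd y'\unlhd x$ would give $y\lhd x$.
- If $E\cap Q=\emptyset$, take $E$.
- Otherwise choose $z\in E\cap Q$ and take $\{y\in E:y\lhd z\}$.

Each piece is non-empty and $\unlhd$-downward closed in $E$. We obtain a well-ordered partition of $L$ with the following property.

(†) If a piece is not flat and meets $Q$, then some $z\in L\cap Q$ satisfies $y\lhd z$ for all $y$ in the piece.

*The preorder.* Define a decreasing sequence of total preorders $\preceq_\xi$. Start with a single equivalence class. To obtain $\preceq_{\xi+1}$, split each non-flat class of $\preceq_\xi$ using $Q_\xi$, with earlier pieces placed lower. At limits take the intersection, which is again a total preorder. By induction, each $\preceq_\xi$ contains $\unlhd$.

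The sequence is eventually constant. Let $\preceq$ be its final value. By (†) and irreflexivity, the test $X$ splits every non-flat class properly. So all classes of $\preceq$ are flat, and ${\lhd}\subseteq{\prec}$.

*Minima.* Let $F\subseteq Y_j$ be non-empty and closed. We show by induction that there is a lowest $\preceq_\xi$-class $L_\xi$ meeting $F$. This is clear at $0$. It passes to successors because the pieces are well-ordered.

Let $\lambda$ be a limit. The sets $L_\xi$, $\xi<\lambda$, decrease, and it suffices to find a point of $F$ in all of them. If one of them is flat, it is never split again and we are done. Suppose that none is flat. By compactness, some $p\in K_j$ lies in the closure of every $F\cap L_\xi$. Choose basic neighbourhoods $V_k$ of $p$ with diameters tending to $0$.

Fix $\xi<\lambda$, and choose $\xi\le\xi_0<\xi_1<\cdots<\xi+\omega$ with $Q_{\xi_k}=V_k\cap Y_j$. The piece $L_{\xi_k+1}$ of $L_{\xi_k}$ is not flat and meets $Q_{\xi_k}$. By (†), it lies $\lhd$-below some $z_k\in L_{\xi_k}\cap Q_{\xi_k}$. Since $z_{k+1}\in L_{\xi_k+1}$, we have $z_{k+1}\lhd z_k$. Moreover $z_k\to p$.

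If $p\notin Y_j$, then (D) with $y=z_0$ gives $z_0\lhd z_0$. Hence $p\in Y_j$, and so $p\in F$. Now (D) gives $p\lhd z_0$, whence $p\preceq_\xi z_0\in L_\xi$. As $L_\xi$ is the lowest class meeting $F$, we get $p\in L_\xi$. This holds for every $\xi<\lambda$. $\Box$

### 2.2 The result for countably generated domains

Let $U$ be a non-empty separable metrizable space, and let $\mathcal A$ be the family of its non-empty closed subsets. Let $\mathcal B$ be a non-empty family of non-empty subsets of $U$. We assume that there is a countable $\mathcal B_0\subseteq\mathcal B$ such that every member of $\mathcal B$ is a union of members of $\mathcal B_0$. We treat two cases together.

- In the *exact case*, $\mathrm{cl}(X)=X$ for all $X\subseteq U$.
- In the *closure case*, all members of $\mathcal B$ are clopen, and $\mathrm{cl}(X)$ is the closure $\overline X$.

In both cases, $\mathrm{cl}$ commutes with finite unions, and
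$$\mathrm{cl}(X)\cap B=\mathrm{cl}(X\cap B)\qquad\text{for }B\in\mathcal B. \tag{2.1}$$

Consider an operation ${\mid}:\mathcal A\times\mathcal B\to\mathcal P(U)$. A pseudo-distance $d$ *represents $\mid$ at $(A,B)$* if $A\mid_d B\ne\emptyset$ and $A\mid B=\mathrm{cl}(A\mid_d B)$. It *represents* $\mid$ if it does so at every pair.

**Definition 2.2.** Let $(\unlhd,\lhd)$ be the least order pair on $\mathcal A\times\mathcal B$ closed under these rules.

(1) If $(A\mid B')\cap B\ne\emptyset$, then $(A,B)\unlhd(A,B')$.

(2) If $(A\mid B')\cap B\not\subseteq A\mid B$, then $(A,B)\lhd(A,B')$.

(3) If $(A\cup A')\mid B\ne A'\mid B$, then $(A,B)\unlhd(A',B)$.

(4) If $A'\mid B\not\subseteq(A\cup A')\mid B$, then $(A,B)\lhd(A',B)$.

(Descent) If $(A_{n+1},B)\lhd(A_n,B)$ for all $n$, and $\bigcap_n\overline{\bigcup_{k\ge n}A_k}\subseteq A$, then $(A,B)\lhd(A_0,B)$.

For identity-respecting distances we add one more rule.

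(5) If $A\cap B\ne\emptyset$, then $(A,B)\unlhd(A',B')$. If also $A'\cap B'=\emptyset$, then $(A,B)\lhd(A',B')$.

Descent says that if the sets $A_n$ come ever closer to $B$, then their limit is closer still.

**Proposition 2.2.** Under the assumptions of this section, consider the following conditions.

$(\mid 1)$ $\ \emptyset\ne A\mid B=\mathrm{cl}(A\mid B)\subseteq B$.

$(\mid 2)$ If $A\cap B\ne\emptyset$, then $A\mid B=A\cap B$.

$(\mid U)$ If $A=\bigcup_iA_i$ with $A,A_i\in\mathcal A$, then $\bigcap_i(A_i\mid B)\subseteq A\mid B\subseteq\mathrm{cl}\big(\bigcup_i(A_i\mid B)\big)$.

$(\mid L)$ No pair satisfies $(A,B)\lhd(A,B)$.

(a) The operation $\mid$ is representable by a pseudo-distance iff it satisfies $(\mid 1)$, $(\mid U)$ and $(\mid L)$.

(b) It is representable by an identity-respecting pseudo-distance iff it satisfies $(\mid 1)$, $(\mid 2)$, $(\mid U)$ and $(\mid L)$, with rule (5) included.

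**Proof.** *Soundness.* Let $d$ represent $\mid$. Condition $(\mid 1)$ is immediate, and so is $(\mid 2)$ if $d$ respects identity.

For $(\mid U)$, each minimal pair of $A\times B$ lies in some $A_i\times B$. For such an $i$, the pair is minimal in $A_i\times B$, and $A_i\mid_dB\subseteq A\mid_dB$. Both inclusions follow.

For $(\mid L)$, it suffices to check that the rules hold when $\unlhd$ and $\lhd$ are read as $\le$ and $<$ between the values $d(A,B)$.

- By (2.1), the premise of (1) gives $(A\mid_dB')\cap B\ne\emptyset$. So $d(A,B)\le d(A,B')$.
- The premise of (2) implies that of (1). Equality of the values would give $(A\mid_dB')\cap B\subseteq A\mid_dB$. Applying $\mathrm{cl}$ contradicts the premise.
- If $d(A',B)<d(A,B)$, then $(A\cup A')\mid_dB=A'\mid_dB$. This gives (3).
- If $d(A',B)\le d(A,B)$, then $A'\mid_dB\subseteq(A\cup A')\mid_dB$. This gives (4).
- In Descent, the set $A^+=A\cup\bigcup_nA_n$ is closed, so $d(A^+,B)$ exists. It is smaller than every $d(A_n,B)$, since these strictly decrease. It is therefore attained in $A\times B$, and $d(A,B)<d(A_0,B)$.
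- Rule (5) holds if $d$ respects identity.

*Completeness.* Restrict $(\unlhd,\lhd)$ to the pairs whose left component is a singleton, that is, to $X=U\times\mathcal B$. Apply Lemma 2.1 with the spaces $U\times\{B\}$ for $B\in\mathcal B_0$. Irreflexivity is $(\mid L)$, and (D) is Descent for singletons. Let $\delta(a,B)$ be the class of $(a,B)$ in the resulting preorder. Add a value $\infty$ above all classes, and define
$$d(a,b)=\begin{cases}\delta(a,B)&\text{if }B\in\mathcal B\text{ and }b\in a\mid B,\\ \infty&\text{if there is no such }B.\end{cases}$$
By $(\mid 1)$ and rule (1), the value does not depend on the choice of $B$. We verify the representation in four steps.

*Step 1: one point on the left.* Let $b\in B$ with $b\notin a\mid B$. Either $d(a,b)=\infty$, or $b\in a\mid B'$ for some $B'$, and then rule (2) gives $\delta(a,B)<\delta(a,B')=d(a,b)$. Since $a\mid B\ne\emptyset$, we obtain
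$$d(a,B)=\delta(a,B)\qquad\text{and}\qquad a\mid_dB=a\mid B.$$

*Step 2: two points on the left.* If $\delta(a,B)<\delta(a',B)$, then $(a',B)\unlhd(a,B)$ fails, and rule (3) gives $\{a,a'\}\mid B=a\mid B$. If $\delta(a,B)=\delta(a',B)$, rule (4) gives $(a\mid B)\cup(a'\mid B)\subseteq\{a,a'\}\mid B$. The reverse inclusion follows from $(\mid U)$ and $(\mid 1)$. Hence, in all cases,
$$\{a,a'\}\mid B=\{a,a'\}\mid_dB.$$

*Step 3: the minimum on $A\times B$ exists.* Choose $B_0\in\mathcal B_0$ such that $B_0\subseteq B$ and $B_0$ meets $A\mid B$. By Lemma 2.1, some $a_0\in A$ minimizes $\delta(\cdot,B_0)$ on $A$.

Let $a'\in A$, and apply $(\mid U)$ to $A=\bigcup_{a\in A}\{a,a'\}$. By (2.1), some $\{a,a'\}\mid B$ meets $B_0$. By Step 2, there are $a''\in\{a,a'\}$ and $b\in B_0$ with $d(a'',b)\le d(a',B)$. Therefore
$$d(a_0,B)\le d(a_0,B_0)\le d(a'',B_0)\le d(a'',b)\le d(a',B).$$
So $d(A,B)$ exists and equals $d(a_0,B)$.

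*Step 4: arbitrary left arguments.* By Steps 2 and 3,
$$A\mid_dB=\bigcup_{a\in A}(\{a_0,a\}\mid B).$$
Thus $(\mid U)$ gives $A\mid B\subseteq\mathrm{cl}(A\mid_dB)$. Conversely, let $(a_1,b)$ be a minimal pair of $A\times B$. By Step 2, $b\in\{a_1,a\}\mid B$ for all $a\in A$, so $b\in A\mid B$ by $(\mid U)$. With $(\mid 1)$, this gives $\mathrm{cl}(A\mid_dB)\subseteq A\mid B$, and (a) is proved.

For (b), rule (5) makes the pairs $(a,B)$ with $a\in B$ exactly the lowest class. Call this class $0$. For these pairs, $a\mid B=\{a\}$ by $(\mid 2)$. Hence $d(a,b)=0$ implies $a=b$, and $d(a,a)=0$ for $a\in\bigcup\mathcal B$. For the other points $a$, reset $d(a,a)$ to $0$. This changes no set $A\mid_dB$ with $B\in\mathcal B$. $\Box$

**Note 2.1.** The soundness proof uses neither metrizability nor countability. Each rule has countably many premises, so each statement $x\lhd y$ has a countable derivation. Checking that derivation as above requires representation at only countably many pairs.

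Consequently, $(\mid L)$ holds if, for each countable set of pairs, some pseudo-distance represents $\mid$ at those pairs. These distances must respect identity if rule (5) is used. If Descent is omitted, finite sets of pairs suffice.

On a full power set, the conditions simplify.

**Corollary 2.3.** Let $U$ be countable, and let $\mathcal A=\mathcal B=\mathcal P(U)\setminus\{\emptyset\}$, in the exact case. Define $\lhd_0$ as in Definition 2.2, but without Descent. Both parts of Proposition 2.2 hold with $(\mid L)$ replaced by:

$(\mid W)$ There is no sequence with $(A_{n+1},B)\lhd_0(A_n,B)$ for all $n$.

**Proof.** Give $U$ the discrete topology, and let $\mathcal B_0$ consist of the singletons. Under $(\mid W)$, Descent never applies and $\lhd_0$ is irreflexive, so $(\mid L)$ holds. Conversely, a sequence violating $(\mid W)$ would leave a representing distance without a minimum on $(\bigcup_nA_n)\times B$. $\Box$

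### 2.3 The need for countability

In this section, operations act on all non-empty subsets of a set $U$, and representation is exact.

**Construction 2.1.** Let $\kappa\ge1$ be a cardinal, and let $N=\kappa^{<\omega}$ be the tree of finite sequences. Its elements are *nodes*, its root is $\varepsilon$, and $t^-$ is the parent of $t\ne\varepsilon$. Let $\mathcal F$ be a family of subsets of $N$. Let $U$ contain the nodes and further distinct points, the *columns*:
$$c_s\ \ (s\in N),\qquad e_t\ \ (t\in N,\ t\ne\varepsilon),\qquad b_F\ \ (F\in\mathcal F).$$
Fix a well-order of $U$. The word "first" refers to this order.

A linear order $\sqsubset$ on $N$ is *admissible* if $t\sqsubset t^-$ for all $t\ne\varepsilon$. For such an order, put
$$d_\sqsubset(x,y)=\begin{cases}
0&\text{if }x=y,\\
(2,t,0,y)&\text{if }(x,y)=(t,c_t),\\
(2,t,1,y)&\text{if }(x,y)=(t,b_F)\text{ with }t\in F,\\
(2,t,2,y)&\text{if }(x,y)=(t,e_t),\\
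(3,y)&\text{if }(x,y)=(t,c_{t^-})\text{ or }(t^-,e_t),\\
(1,y)&\text{otherwise.}
\end{cases}$$
The value $0$ is least. Tuples are compared lexicographically, using $\sqsubset$ for $t$ and the well-order for $y$.

A rectangle $A\times B$ is *high* if all its values begin with $2$ or $3$. It is *critical* if it is high, $B$ contains some $b_F$, and $A$ is contained in no set $\{t^-,t\}$. Neither notion depends on $\sqsubset$. For a critical rectangle, let $A\mid B=\{b_F\}$, where $b_F$ is the first $b$-column in $B$. For any other rectangle, let $A\mid B=A\mid_{d_\sqsubset}B$.

**Fact 2.4.** The operation $\mid$ does not depend on $\sqsubset$. The set $A\mid B$ equals $A\cap B$ if that is non-empty, and is a singleton otherwise. If $A\times B$ is critical and $A$ has no $\sqsubset$-least element, then $A\mid_{d_\sqsubset}B=\emptyset$. In all other cases, $A\mid_{d_\sqsubset}B=A\mid B$.

**Proof.** A non-zero value $d_\sqsubset(x,y)$ determines $y$. A rectangle that is not high has minimum $0$ or $(1,y)$, independently of $\sqsubset$. If $A\subseteq\{t^-,t\}$, the values on $A\times B$ are well-ordered, and their order uses only $t\sqsubset t^-$.

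It remains to treat high rectangles with $A$ contained in no $\{t^-,t\}$. Here $B$ contains no $e_t$. If $c_s\in B$, then $A$ consists of at least two children of $s$, and possibly $s$. So there is at most one such $s$. If $B$ has no $b$-column, then $B=\{c_s\}$ and at most two values occur.

Otherwise the rectangle is critical. Let $b_F$ be its first $b$-column. A value at $(t,b_{F'})$ with $F'\ne F$ exceeds the value at $(t,b_F)$. A value in column $c_s$ exceeds the value at $(t,b_F)$ for any child $t\in A$ of $s$. So a minimum can lie only in column $b_F$, and it exists iff $A$ has a $\sqsubset$-least element. $\Box$

**Lemma 2.5.** Let $\mathcal G\subseteq\mathcal F$, and suppose that an admissible order $\sqsubset$ well-orders each member of $\mathcal G$. Call $B$ *good* if it has no $b$-column, or if its first $b$-column is $b_F$ with $F\in\mathcal G$. There is an identity-respecting $d'$ such that:

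(a) $A\mid_{d'}B=A\mid B$ for all $A$ and all good $B$;

(b) for all non-empty $A$ and $B$, the set $A\mid_{d'}B$ is non-empty, and is $A\cap B$ or a singleton.

**Proof.** Start from $d_\sqsubset$, and raise the value at $(t,b_F)$ to $(3,b_F)$ whenever $t\in F$ and $F\notin\mathcal G$.

Let $B$ be good. By Fact 2.4, $A\mid_{d_\sqsubset}B=A\mid B$. No raised pair was minimal in $A\times B$. This is clear if the rectangle is not high, and otherwise the first $b$-column has a smaller value in the same row. This proves (a).

An arbitrary $B$ is the union of a good or empty set and a set of columns $b_F$ with $F\notin\mathcal G$. The values in the latter columns have the forms $0$, $(1,y)$ and $(3,y)$, so they are well-ordered. Hence $d'$ has a minimum on $A\times B$, and (b) follows. $\Box$

**Lemma 2.6.** Let $d$ represent $\mid$ at all pairs consisting of a finite set of nodes and a finite set of columns. Put $\ell(s)=d(s,c_s)$. Then:

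- $\ell(t)<\ell(t^-)$ for $t\ne\varepsilon$;
- $\ell(t)<d(t,b_F)$ for $t\in F$;
- $d(t,b_F)<\ell(t^-)$ for $t\in F$, $t\ne\varepsilon$.

**Proof.** From the values of $\mid$ at one node and two columns we read off $\ell(t)<d(t,e_t)$. For $t\in F$ we also get $\ell(t)<d(t,b_F)<d(t,e_t)$. The inequalities involving $e_t$ apply when $t\ne\varepsilon$.

Let $s=t^-$. Since $s\mid\{c_s,e_t\}=\{c_s\}$, the pair $(s,e_t)$ is not minimal in $\{s,t\}\times\{c_s,e_t\}$. Since $\{s,t\}\mid\{c_s,e_t\}=\{e_t\}$, the only minimal pair is $(t,e_t)$. So $d(t,e_t)<\ell(s)$. $\Box$

**Example 2.1.** Take $\kappa=1$ and $U$ countable. There is just one admissible order.

(a) If $\mathcal F=\emptyset$, then $d_\sqsubset$ represents $\mid$. By Lemma 2.6, every representing distance has an infinite descending sequence of values. So well-founded distances would not suffice, even in Corollary 2.3.

(b) If $\mathcal F=\{N\}$, then $\mid$ is not representable, since Lemma 2.6 rules out a minimum on $N\times\{b_N\}$. Condition $(\mid U)$ holds: it is trivial for $B=\{b_N\}$, and $d_\sqsubset$ represents $\mid$ at all other pairs. Given finitely many pairs, choose $n$ larger than the lengths of all nodes in their finite left components. Raising the value at $(t,b_N)$ to $(3,b_N)$, for all $t$ of length at least $n$, gives a representation at those pairs. By Note 2.1, $\lhd_0$ is irreflexive. So Descent cannot be omitted from Proposition 2.2.

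From now on $\kappa\ge2$.

**Definition 2.3.** A map $g:N\to\kappa$ *predicts* $z\in\kappa^\omega$ if $z(n)=g(z{\restriction}n)$ for all but finitely many $n$. A set $Z\subseteq\kappa^\omega$ is *predictable* if one map predicts all its members. A *thread along $z$* is a set $\{\varepsilon,y_0,y_1,\ldots\}$ in which each $y_n$ is a child of $z{\restriction}n$ other than $z{\restriction}(n+1)$.

Countable sets are predictable, by Gold's method of enumeration [Gol67]: list the set, and let $g(s)$ be the next term of the first listed sequence that extends $s$. For $\kappa=2$ the converse holds, since a sequence predicted by $g$ is determined by $g$ and a finite initial segment.

**Lemma 2.7.**

(a) If $Z$ is predictable, then some admissible order well-orders every thread along a member of $Z$.

(b) Let $d$ and $\ell$ be as in Lemma 2.6. Let $g_d(s)$ be the $i$ that uniquely maximizes $\ell(s^\frown i)$, or $0$ if there is none. If $g_d$ does not predict $z$, there are a thread $G$ along $z$ and a set $A$ with $\varepsilon\in A\subseteq G$, such that $A\mid_d b_F=\emptyset$ whenever $G\subseteq F\in\mathcal F$.

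**Proof.** (a) Let $g$ predict all members of $Z$. Order the children of each node $s$ linearly, with $s^\frown g(s)$ last. Let $\sqsubset$ be the associated Kleene–Brouwer order: proper extensions come earlier, and incomparable nodes are compared where they part. In a thread along $z\in Z$, we have $y_n\sqsubset y_{n+1}$ whenever $z(n)=g(z{\restriction}n)$. So the thread is the union of a finite set and an increasing sequence.

(b) The set $J=\{n:z(n)\ne g_d(z{\restriction}n)\}$ is infinite. Choose a thread $G$ along $z$ with $\ell(y_n)\ge\ell(z{\restriction}(n+1))$ for all $n\in J$. Put $A=\{\varepsilon\}\cup\{y_n:n\in J\}$. For $n<m$ in $J$, Lemma 2.6 gives
$$d(y_m,b_F)<\ell(z{\restriction}m)\le\ell(z{\restriction}(n+1))\le\ell(y_n)<d(y_n,b_F).$$
It also gives $d(y_n,b_F)<\ell(\varepsilon)<d(\varepsilon,b_F)$. So there is no minimum on $A\times\{b_F\}$. $\Box$

**Proposition 2.8.** Let $Z\subseteq\kappa^\omega$, and apply Construction 2.1 to the family $\mathcal F$ of all threads along members of $Z$.

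(a) If $Z$ is predictable, then an identity-respecting pseudo-distance represents $\mid$.

(b) Suppose that some $d$ represents $\mid$ at all $(A,B)$ for which $B$ is finite, and $A$ is finite or satisfies $\varepsilon\in A\subseteq F$ for some $F\in\mathcal F$. Then $Z$ is predictable.

(c) For every countable family $\mathcal C$ of right arguments, there is an identity-respecting $d'$ with property (b) of Lemma 2.5 that represents $\mid$ at all $(A,B)$ with $B\in\mathcal C$.

**Proof.** Part (a) follows from Lemma 2.7(a) and Fact 2.4. Part (b) follows from Lemma 2.7(b). For (c), let $\mathcal G$ consist of those $F$ for which $b_F$ is the first $b$-column of a member of $\mathcal C$. These are threads along a countable, hence predictable, set of sequences. Apply Lemmas 2.7(a) and 2.5. $\Box$

**Corollary 2.9.** On every uncountable set there is a non-representable operation satisfying $(\mid 1)$, $(\mid 2)$, $(\mid U)$ and $(\mid W)$, with rule (5) included.

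**Proof.** Take $\kappa=2$ and $|Z|=\aleph_1$. Each sequence has exactly one thread, so the construction needs only $\aleph_1$ points. The operation is not representable, by Proposition 2.8(b). A violation of one of the conditions would involve only countably many right arguments. By Proposition 2.8(c), it would also be a violation for a representable operation, contrary to soundness. $\Box$

## 3 The logical representation results

### 3.1 Introduction

Give the set of models the product topology. It is compact, and it is metrizable if the language is countable. Its closed sets are the sets $M(T)$, its clopen sets are the sets $M(\alpha)$, and the closure of $X$ is $M(Th(X))$.

In the following postulates, $T,T',T_i$ are consistent theories and $S,S'$ are inputs.

$(*0)$ If $Cn(T)=Cn(T')$ and $Cn(S)=Cn(S')$, then $T*S=T'*S'$.

$(*1)$ $T*S$ is consistent and deductively closed.

$(*2)$ $S\subseteq T*S$.

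$(*3)$ If $T\cup S$ is consistent, then $T*S=Cn(T\cup S)$.

$(*U)$ If $M(T)=\bigcup_iM(T_i)$, then $\bigcap_i(T_i*S)\subseteq T*S\subseteq Cn\big(\bigcup_i(T_i*S)\big)$.

$(*U^+)$ This is $(*U)$ with the added conclusion that every model of $T*S$ is a model of some $T_i*S$.

$(*L)$ No pair satisfies $(T,S)\lhd(T,S)$.

Here $(\unlhd,\lhd)$ is the least order pair, on pairs taken up to logical equivalence, closed under these rules.

(1) If $(T*S')\cup S$ is consistent, then $(T,S)\unlhd(T,S')$.

(2) If $T*S\not\subseteq Cn((T*S')\cup S)$, then $(T,S)\lhd(T,S')$.

(3) If $(T\vee T')*S\ne T'*S$, then $(T,S)\unlhd(T',S)$.

(4) If $(T\vee T')*S\not\subseteq T'*S$, then $(T,S)\lhd(T',S)$.

(Descent) If $(T_{n+1},S)\lhd(T_n,S)$ for all $n$, and each formula of $T$ follows from all but finitely many $T_n$, then $(T,S)\lhd(T_0,S)$.

In the identity-respecting case we add:

(5) If $T\cup S$ is consistent, then $(T,S)\unlhd(T',S')$. If also $T'\cup S'$ is inconsistent, then $(T,S)\lhd(T',S')$.

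### 3.2 Countable languages with countably many inputs

**Proposition 3.1.** Let the language be countable, and let the inputs be the consistent formulas.

(a) A revision is representable by a pseudo-distance iff it satisfies $(*0)$–$(*2)$, $(*U)$ and $(*L)$.

(b) It is representable by an identity-respecting pseudo-distance iff it satisfies $(*0)$–$(*3)$, $(*U)$ and $(*L)$, with rule (5) included.

**Proposition 3.2.** Let the language be countable, and let the inputs form any non-empty countable set of consistent theories. Then (a) and (b) above hold for definability preserving pseudo-distances, with $(*U^+)$ in place of $(*U)$.

**Proof of both propositions.** Representable revisions satisfy $(*0)$ and $(*1)$, so we may assume these. Put $\mathcal B=\mathcal B_0=\{M(S):S\in\mathcal I\}$, and define
$$M(T)\mid M(S)=M(T*S).$$
Use the closure case for Proposition 3.1 and the exact case for Proposition 3.2. In the first, $d$ represents $\mid$ iff it represents $*$. In the second, $d$ represents $\mid$ iff it represents $*$ and preserves definability.

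Conditions $(\mid 1)$ and $(\mid 2)$ become $(*2)$ and $(*3)$. For deductively closed theories $K_i$,
$$\bigcap_iM(K_i)=M\Big(\bigcup_iK_i\Big),\qquad\overline{\bigcup_iM(K_i)}=M\Big(\bigcap_iK_i\Big).$$
So $(\mid U)$ becomes $(*U)$ in the closure case and $(*U^+)$ in the exact case.

Rules (1)–(5) translate directly. The set $\bigcap_n\overline{\bigcup_{k\ge n}M(T_k)}$ is the set of models of the deductively closed theory $\bigcup_n\bigcap_{k\ge n}Cn(T_k)$, so the two Descent rules correspond as well. Now apply Proposition 2.2. $\Box$

On consistent arguments, every AGM revision satisfies $(*0)$–$(*3)$. In a countable language, therefore, $(*U)$ and $(*L)$ with rule (5) single out the AGM revisions defined by identity-respecting pseudo-distances.

### 3.3 Arbitrary theories as inputs

Now let every consistent theory be an input, as in [LMS01]. Call a condition *countably witnessed* if, whenever a revision violates it, there is a countable set of inputs such that every revision agreeing with it on those inputs, for all left arguments, violates it too. All the postulates of [LMS01] and of Section 3.1 are countably witnessed.

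**Proposition 3.3.** In every infinite language there is a revision $*$, with all consistent theories as inputs, such that:

(a) no pseudo-distance represents $*$;

(b) on any countable set of inputs, and for all left arguments, $*$ agrees with a revision that is represented on all inputs by an identity-respecting, definability preserving pseudo-distance.

Hence no family of countably witnessed conditions characterizes representability in this format, whether or not respect of identity and definability preservation are required.

**Proof.** Let $2\le\kappa\le2^{\aleph_0}$ and $Z\subseteq\kappa^\omega$. We carry out the construction of Proposition 2.8 on the set of all models. There are at most $2^{\aleph_0}$ nodes and columns. Fix distinct variables $p_0,p_1,\ldots$, and place the nodes and columns at distinct models in which all other variables are false, as follows.

- At the root, all variables are false.
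- At a node of length $n\ge1$, the first true variable is $p_n$.
- At a column, $p_0$ is true.

Every thread converges to the root, so its subsets containing the root are closed. By Fact 2.4, $\mid$ maps closed arguments to closed sets. Define
$$T*_ZS=Th(M(T)\mid M(S)).$$
Finite sets are closed, so a distance representing $*_Z$ represents $\mid$ exactly at all pairs with $A$ closed and $B$ finite. Proposition 2.8 therefore gives:

(‡) If $*_Z$ is representable, then $Z$ is predictable. If $Z$ is predictable, then $*_Z$ is represented by an identity-respecting, definability preserving pseudo-distance.

Take $\kappa=2$ and $Z$ uncountable. Then (a) follows from (‡), and (b) from Proposition 2.8(c). By (b), $*_Z$ satisfies every countably witnessed condition that is valid for identity-respecting, definability preserving distances. This proves the last assertion. $\Box$

The next result allows any pattern of quantifiers. In a countable language, formulas, theories, models and countable sequences of these are coded by sets of integers. A condition built by quantifying over them is thus a sentence of second-order arithmetic with a symbol for $*$.

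We use the following theorem of Baumgartner, Harrington and Kleinberg [BHK76]: for every stationary subset of $\omega_1$, some forcing adds a closed unbounded set inside it without adding countable sequences of ordinals. The ladder argument below is familiar from the theory of almost free groups [EM02].

**Proposition 3.4.** In the countably infinite language there is a non-representable revision, with all consistent theories as inputs, that becomes representable in a forcing extension with no new sets of integers. The representing distance there respects identity and preserves definability.

Hence, if ZFC is consistent, no sentence of second-order arithmetic with a symbol for $*$ is provably equivalent in ZFC to representability in this format.

**Proof.** Let $E$ be a stationary set of non-zero countable limit ordinals whose complement in $\omega_1$ is also stationary. For $\beta\in E$, choose a strictly increasing $\omega$-sequence $z_\beta$ cofinal in $\beta$. Take $\kappa=\omega_1$ and $Z=\{z_\beta:\beta\in E\}$.

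Suppose that $g$ predicts every $z_\beta$, correctly from position $n_\beta\ge1$ onwards. By Fodor's lemma, the regressive map $\beta\mapsto z_\beta(n_\beta-1)$ has a constant value $\gamma$ on an uncountable set. There are only countably many finite sequences from $\gamma+1$. So two distinct members of that set have the same segment $z_\beta{\restriction}n_\beta$, and hence the same $z_\beta$. This is impossible. By (‡), $*_Z$ is not representable.

Now use [BHK76] to add a closed unbounded set $C$ disjoint from $E$. We may assume $0\in C$. The half-open intervals between consecutive points of $C$ are countable and partition $\omega_1$. For each interval $I$, choose a map $g_I$ predicting the countably many $z_\beta$ with $\beta\in E\cap I$. Put $g(s)=g_I(s)$, where $I$ contains the last term of $s$, and $g(\varepsilon)=0$. Since $E\cap C=\emptyset$, almost all terms of $z_\beta$ lie in the interval containing $\beta$. So $Z$ is predictable in the extension.

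The extension has the same models, theories and threads. With the same placement of points and the same well-order, the construction yields the same revision $*_Z$. By (‡), applied in the extension, it is now representable as claimed. But every sentence of the stated kind has the same truth value for $*_Z$ in both universes. $\Box$

### 3.4 Uncountable languages

**Proposition 3.5.** In every uncountable language there is a non-representable revision, with the consistent formulas as inputs, that satisfies $(*0)$–$(*3)$, $(*U^+)$ and $(*L)$, with rule (5) included.

**Proof.** Apply Construction 2.1 with $\kappa=2$ and $\mathcal F=\{N\}$, on a set $W$ consisting of the nodes, the columns $w_0,w_1,\ldots$, and two more points $u,v$. Fix $Z\subseteq2^\omega$ of size $\aleph_1$, and let $G_z$ be the thread along $z$. Distinct threads have finite intersection.

*The revision.* Choose distinct variables $p_t$ for $t\ne\varepsilon$, $q_z$ for $z\in Z$, and $r_j$ for $j\in\omega$. Let the model $m_t$ make true exactly $p_t$ and those $q_z$ with $t\in G_z$. Let $o_z$ make true exactly $q_z$. Then the models $m_t$, for $t\in G_z\setminus\{\varepsilon\}$, converge to $o_z$. Let $C_j$ be the clopen set on which $r_j$ is the first true $r$-variable.

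Define two maps from the models to $W$.

- Put $\pi(m_t)=t$ and $\pi(o_z)=\varepsilon$, and let $\pi$ be $u$ elsewhere.
- Let $\rho$ be $w_j$ on $C_j$, and $v$ elsewhere.

Their ranges are disjoint, and the fibres of $\rho$ are closed. For non-empty closed $A$ and non-empty clopen $B$, put
$$A\mid'B=\begin{cases}A\cap B&\text{if this is non-empty},\\ B\cap\rho^{-1}(\pi A\mid\rho B)&\text{otherwise.}\end{cases}$$
This set is non-empty and closed. So $T*\alpha=Th(M(T)\mid'M(\alpha))$ satisfies $(*0)$–$(*3)$.

*The remaining postulates.* For admissible $\sqsubset$, put $D_\sqsubset(x,x)=0$, and $D_\sqsubset(x,y)=d_\sqsubset(\pi x,\rho y)$ for $x\ne y$. This distance respects identity. By Fact 2.4, $A\mid_{D_\sqsubset}B$ is either $A\mid'B$ or empty. It can be empty only if $\pi A\subseteq N$ and $\pi A$ has no $\sqsubset$-least element.

If $A$ is closed and $\pi A\subseteq N$, then by compactness finitely many of the sets $M(p_t)$ and $M(q_z)$ cover $A$. So $\pi A$ lies in the union of a finite set and finitely many threads. By Lemma 2.7(a), for any countably many pairs, some $D_\sqsubset$ represents $\mid'$ exactly at all of them. Note 2.1 gives $(*L)$.

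For $(*U^+)$, let $A=\bigcup_iA_i$, and choose $D_\sqsubset$ with a minimum on $A\times B$. Each minimal pair $(a,b)$ lies in some $A_i\times B$. For that $i$, the set $A_i\mid_{D_\sqsubset}B$ is non-empty, so it equals $A_i\mid'B$. Thus $b\in A_i\mid'B\subseteq A\mid'B$, which gives both required inclusions.

*Non-representability.* Suppose that $d$ represents $*$. For $z\in Z$, choose a pseudo-distance $d_z$ on $W$ with
$$d_z(t,w_j)=d(m_t,C_j)\quad(t\ne\varepsilon),\qquad d_z(\varepsilon,w_j)=d(o_z,C_j).$$
The models $m_t$ and $o_z$ lie in no $C_j$, and a set meets $C_j$ iff its closure does. Hence $d_z$ represents $\mid$ at all pairs of a finite set of nodes and a finite set of columns.

The map $g_{d_z}$ of Lemma 2.7(b) uses no value at the root, so it does not depend on $z$. Choose $z\in Z$ that it does not predict. The lemma gives a set $A$ with $\varepsilon\in A\subseteq G_z$ and $A\mid_{d_z}b_N=\emptyset$. The set
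$$A'=\{o_z\}\cup\{m_t:t\in A,\ t\ne\varepsilon\}$$
is closed. For the $j$ with $w_j=b_N$, the distance $d$ has no minimum on $A'\times C_j$. This is a contradiction. $\Box$

## 4 Conclusion

The answer to the question of [LMS01] depends on the inputs. In a countable language, non-symmetric distance-based revision has an infinitary universal characterization when the inputs are formulas. For definability preserving distances, it has one for any countable set of input theories. When all consistent theories of an infinite language are inputs, no countably witnessed conditions suffice, although the loop condition of [LMS01] handles symmetric, definability preserving distances in that same format.

For uncountable languages with formula inputs, we have shown only that the present postulates are insufficient. We do not give a characterization in that case.
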